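\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Gradient-Free Nash Equilibrium Seeking in Diagonally Monotone Games at a Cost Independent of the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Nash equilibrium seeking in $N$-player games with non-smooth costs, where each player observes only values of its own cost. The game is required to be monotone only after each cost is multiplied by an unknown positive weight, which is the non-strict form of Rosen's condition. Existing sample bounds for monotone games extend to this class at a price polynomial in the ratio $\kappa$ of the largest weight to the smallest, and $\kappa$ is exponential in $N$ even for a linear chain. We propose an algorithm under which, with high probability, the profiles actually played are $\eps$-Nash equilibria after $\tilde O(\min\{N,1+\log\kappa\}/\eps^2)$ rounds. Thus $\tilde O(N/\eps^2)$ rounds suffice whatever the weights are. The players exchange no messages and share only a clock and a random seed. Without the seed, $\tilde O(N^3/\eps^2)$ rounds suffice. For random costs, the first bound is shown to be optimal up to logarithmic factors, even among centralized methods that know the weights. In contrast, locating the exact equilibrium can take $\Omega(4^N)$ rounds.
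\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium seeking, gradient-free methods, diagonal monotonicity, non-smooth games, sample complexity.
\end{IEEEkeywords}

\section{Introduction}
In many engineered and economic systems, a decision-maker can measure its cost but cannot write it down. Whether such agents can reach a Nash equilibrium, and how many measurements this takes, is a basic question for the control of multi-agent systems. Most answers assume that the game is monotone. That assumption adds up the marginal costs of different players, so it depends on the units in which each player measures its cost. A Nash equilibrium does not. Rosen's condition \cite{Rosen} removes this dependence by asking for monotonicity after \emph{some} positive weighting of the players. It is the game-theoretic counterpart of diagonal stability \cite{KB}. Players who do not know their cost functions cannot be expected to know the weights.

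Model-based seeking methods, such as the consensus and gossip schemes in \cite{YH,SP}, use gradients. Non-model based methods include extremum seeking \cite{FKB} and payoff-based learning \cite{TK,BLM,DFR,DWY}, which were developed for smooth costs. Pang and Hu \cite{PH}, whose work is the starting point of this paper, considered scalar actions and costs that are merely Lipschitz. They combined the two-point oracle of \cite{NS} with leader-following consensus, under strict or strong monotonicity with equal weights. When stochastic gradients are available, recursive regularization \cite{AZ,FSS} gives an $\eps$-small residual in smooth monotone problems with $\tilde O(\eps^{-2})$ samples \cite{CL}, and this was recently extended to constrained problems \cite{Ala,JLZ}.

Unequal weights do not obstruct asymptotic convergence \cite{MZ,BLM,BMAP}, but they do affect rates. Let $\kappa$ be the ratio of the largest weight to the smallest. Even if the weights are known, a guarantee for the reweighted game must be invoked with accuracy $\eps/\kappa$ before it says anything about the lightest player. The resulting bounds are polynomial in $\kappa$, which can be exponentially large in the number of players. With exact gradients and central computation, cutting-plane methods \cite{NOR} can afford such accuracy. Sampling methods cannot. A related exponential slowdown is known for a family of no-regret algorithms in finite games solvable by iterated dominance \cite{WXY}. To our knowledge, no sample bound polynomial in $N$ and $1/\eps$ was known for Rosen's class, even for smooth costs and stochastic gradients.

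This paper determines the sample complexity of this class up to logarithmic factors. The contributions are as follows.
\begin{enumerate}
\item A gradient-free algorithm is proposed that reaches an $\eps$-Nash equilibrium in $\tilde O(\min\{N,1+\log\kappa\}/\eps^2)$ rounds (Theorem~\ref{th:main}). It needs no smoothness, strong monotonicity, communication or knowledge of the weights. The hidden factors do not involve $\kappa$. A variant with no shared randomness takes $\tilde O(N^3/\eps^2)$ rounds (Theorem~\ref{th:private}).
\item For random costs, a matching lower bound is proved for all methods, including centralized ones that know the weights (Theorem~\ref{th:lower}). Approaching the exact equilibrium is shown to take exponentially many rounds (Theorem~\ref{th:locate}). Hence no analysis through the distance to the equilibrium can give the first result.
\end{enumerate}

The algorithm borrows recursive regularization from \cite{AZ,FSS,CL}, a multiplicative geometry similar to that of \cite{GHS}, and the idea of periodic private tests from \cite{FY}. Two further ingredients remove the weights. First, the weights can be truncated at any level at the price of a higher-order error. This lets the players settle in order of decreasing weight, although nobody knows that order. Second, a randomized review rule lets a light player discard the error it accumulates while heavier players are moving, and rarely disturbs those who have settled.

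Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:conv} analyzes its convergence. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\mathcal P_S$ for the projection onto $S$, $\clip_a$ for the projection onto $[-a,a]$, and $u_+=\max\{u,0\}$. The $i$-th unit vector is $\mathbf e_i$. For a vector $v$ with positive entries, let
\[
\langle\x,\y\rangle_v=\sum_i v_ix_iy_i,\qquad \|\x\|_v=\sum_i v_i|x_i|.
\]
Note that $\|\cdot\|_v$ is a weighted $\ell_1$ norm. The symbol $\tilde O$ hides a fixed power of $\ln(N/(\eps p))$, where $p$ is the failure probability.

\subsection{Problem Definition}
There are $N\ge2$ players. Player $i$ chooses $x_i\in[0,1]$ and has the cost $f_i(\x)=\E[\hat f_i(\x,\omega)]$, where $\x\in\Omega=[0,1]^N$ and $\omega$ is a random state.

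In one \emph{round}, a fresh $\omega$ is drawn and the players play two profiles in $\Omega$. Player $i$ observes the two values of $\hat f_i(\cdot,\omega)$ and nothing else. This is the usual two-point feedback model \cite{DJWW}. Deterministic costs, as in \cite{PH}, are a special case.

\begin{Definition}
Let $\gap_i(\x)=f_i(\x)-\min_{u\in[0,1]}f_i(u,\x_{-i})$. A profile $\x$ is an $\eps$-Nash equilibrium if $\gap_i(\x)\le\eps$ for every $i$.
\end{Definition}

The following assumptions are in force throughout.

\begin{Assumption}\label{as:lip}
Each $\hat f_i(\cdot,\omega)$ is $1$-Lipschitz on $\Omega$ in the Euclidean norm. Each $f_i$ is finite and is convex in $x_i$.
\end{Assumption}

The game mapping $F=(\partial f_i/\partial x_i)_{i=1}^N$ then exists almost everywhere, and $|F_i|\le1$.

\begin{Assumption}\label{as:mon}
The game is diagonally monotone: there are weights $w_i>0$ such that
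\begin{equation}\label{eq:mon}
\langle F(\x)-F(\y),\x-\y\rangle_w\ge0
\end{equation}
for all $\x,\y$ in a subset of $\Omega$ of full measure. We put $\kappa=\max_iw_i/\min_iw_i$.
\end{Assumption}

\begin{Remark}
The normalizations lose no generality, because rescaling an action interval or a cost preserves Assumption~\ref{as:mon}. The games of \cite{PH} have $\kappa=1$, and monotonicity is imposed there on every choice of partial subgradients. Assumption~\ref{as:mon} is weaker even when $\kappa=1$. For example, it allows the coupled kink $f_1=f_2=|x_1-x_2|/2$.
\end{Remark}

\begin{Remark}
Large ratios arise without any large coefficient. Up to normalization, consider the chain
\[
f_i(\x)=\tfrac12x_i^2+x_i(x_{i+1}-5x_{i-1})+q_i(x_i),
\]
where $x_0=x_{N+1}=0$ and each $q_i$ is convex and piecewise linear. The weights $w_i=5^{-i}$ cancel the cross terms in \eqref{eq:mon}. Any admissible weights satisfy $(w_i-5w_{i+1})^2\le4w_iw_{i+1}$, which forces $w_{i+1}<w_i/2$. Hence $\kappa>2^{N-1}$.
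\end{Remark}

\subsection{Preliminaries}
We smooth with a compactly supported density so that all plays are feasible. Let $\xi,\xi'\in\mathbb R^N$ have independent entries with density $\varphi(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Player $i$ draws $\xi_i,\xi_i'$ privately. For $0<\mu<1/6$ and $\x\in[\mu,1-\mu]^N$, define
\[
f_{i,\mu}(\x)=\E[f_i(\x+\mu\xi)],\qquad F_\mu(\x)=\E[F(\x+\mu\xi)].
\]
Then $f_{i,\mu}$ is convex in $x_i$, with partial derivative $F_{\mu,i}$.

The iterates will lie in $X=I^N$, where $I=[2\mu,1-2\mu]$. For $\x\in X$, let
\begin{align*}
\chi(u)&=\tfrac2\mu\big[(u-1+3\mu)_+-(3\mu-u)_+\big],\\
G_i(\x)&=F_{\mu,i}(\x)+\chi(x_i).
\end{align*}
Thus $|G_i|\le3$. Also, $G_i\ge1$ when $x_i$ is the right endpoint of $I$, and $G_i\le-1$ when it is the left endpoint. In one round, player $i$ can compute
\begin{multline}\label{eq:oracle}
g_i(\x)=\chi(x_i)+\frac\pi\mu\tan\Big(\frac{\pi\xi_i}2\Big)\\
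\times\big[\hat f_i(\x+\mu\xi,\omega)-\hat f_i(\x+\mu\xi',\omega)\big].
\end{multline}
The next lemma collects the properties of this oracle. The use of concentration in part 2) follows \cite{Shamir}.

\begin{Lemma}\label{le:smooth}
\begin{enumerate}
\item $F_\mu$ and $G$ satisfy \eqref{eq:mon} on their domains, and $|F_{\mu,i}(\x)-F_{\mu,i}(\y)|\le\frac2\mu\sum_l|x_l-y_l|$.
\item $\E[g_i(\x)]=G_i(\x)$ and $\E[g_i(\x)^2]\le81$.
\item If $\x\in X$ and $\max_l|x_l'-x_l|\le\mu$, then $\gap_i(\x')\le|G_i(\x)|+7\mu\sqrt N$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
1) Average \eqref{eq:mon} over the pair $(\x+\mu\xi,\y+\mu\xi)$, and note that $\chi$ is nondecreasing. Since $\int|\varphi'|=2$, the densities of these two random points are at $L^1$ distance at most $\frac2\mu\sum_l|x_l-y_l|$. This gives the Lipschitz bound.

2) The function $S(u)=\pi\tan(\pi u/2)$ equals $-\varphi'(u)/\varphi(u)$, and $\E[S(\xi_i)]=0$, $\E[S(\xi_i)^2]=\pi^2$. Integration by parts gives the mean.

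The Brascamp--Lieb inequality \cite{BL} implies that, under a density $e^{-V}$ on a convex set with $\nabla^2V\succeq a\,\mathrm{Id}$, a $1$-Lipschitz function has variance at most $1/a$. Here $-(\ln\varphi)''\ge\pi^2/2$. Given $(\omega,\xi_i,\xi_i')$, the bracket in \eqref{eq:oracle} therefore has variance at most $4\mu^2/\pi^2$, and its mean is at most $2\mu$ in absolute value. Hence $\E[(g_i-\chi(x_i))^2]\le4+4\pi^2<49$. Finally, $|\chi|\le2$ on $I$.

3) For $u\in[3\mu,1-3\mu]$ we have $\chi(x_i)(x_i-u)\ge0$. By convexity,
\[
f_{i,\mu}(\x)-f_{i,\mu}(u,\x_{-i})\le G_i(\x)(x_i-u)\le|G_i(\x)|.
\]
Since $|f_{i,\mu}-f_i|\le\mu\sqrt N$, we get $\gap_i(\x)\le|G_i(\x)|+2\mu\sqrt N+3\mu$. The claim follows because $\gap_i$ is $2$-Lipschitz.
\end{Proof}

\section{Gradient-Free NE Seeking with Unknown Weights}\label{sec:alg}
Fix $\eps,p\in(0,1)$ and a number $T$ of \emph{epochs}. With $C_0$ a sufficiently large absolute constant, set
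\begin{equation}\label{eq:par}
\begin{gathered}
K=\Big\lceil C_0\ln\frac{NT}{\eps p}\Big\rceil,\quad \delta=2^{-K},\quad M=K^2,\\
Q=\frac{\eps}{2M},\quad \gamma=\frac{Q}{2K^2},\quad \mu=\frac{\eps}{28\sqrt N},\\
\nu=\frac1{1200K^2},\quad \alpha=\frac{\nu\gamma}{100},\quad J=\Big\lceil\frac2{\alpha\gamma}\ln\frac K\nu\Big\rceil.
\end{gathered}
\end{equation}
Let $\phi(u)=\sgn(u)\ln(1+|u|/\delta)$, so that $|\phi|\le K$ on $[-1,1]$.

Besides its action $x_i$, player $i$ keeps a counter $n_i\in\{0,\dots,M\}$ and an offset $b_i$ with $|b_i|\le n_iQ$. The offset is the marginal cost that the player currently tolerates. An epoch has three parts.

\emph{Search.} Let $\cc^0$ be the current profile. For $k=0,\dots,K-1$, stage $k$ starts from $\cc^k$ and uses the regularizer
\begin{equation}\label{eq:h}
h_i^k(u)=-b_i+\gamma\sum_{l=0}^k\phi(u-c_i^l).
\end{equation}
On $I$ we have $|h_i^k|\le MQ+K^2\gamma<1$. In each of $J$ rounds, all players simultaneously perform
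\begin{subequations}\label{eq:update}
\begin{align}
\eta_i&=\clip_{1/2}\big(\alpha[g_i(\x)+h_i^k(x_i)]\big),\\
x_i&\leftarrow\mathcal P_I\big[x_i-(\delta+|x_i-c_i^k|)\,\eta_i\big].
\end{align}
\end{subequations}
The resulting profile is $\cc^{k+1}$.

\emph{Test.} The players hold $\x=\cc^K$ fixed. Player $i$ computes the median $\hat G_i$ of $8K+1$ averages, each formed from $\lceil324/\gamma^2\rceil$ fresh samples of $g_i(\x)$. If $|\hat G_i|>n_iQ$, it records an \emph{alarm} for this epoch and sets $n_i\leftarrow\min\{n_i+1,M\}$.

\emph{Review.} The shared seed provides independent variables $\zeta_1,\dots,\zeta_T$, uniform on $(0,1)$. In epoch $t$, the review length is
\begin{equation}\label{eq:lag}
\tau_t=\big\lfloor\min\{t,1/\zeta_t\}/K\big\rfloor.
\end{equation}
A player with at least two alarms in epochs $t-\tau_t+1,\dots,t$ is \emph{reset}, which means that it sets $n_i\leftarrow0$. Nobody is reset if $\tau_t=0$, and a reset does not erase the record of alarms. Finally, every player sets $b_i\leftarrow\clip_{n_iQ}(\hat G_i)$.

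\begin{algorithm}
\caption{Gradient-free NE seeking (player $i$)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $x_i=1/2$, $n_i=0$, $b_i=0$
\For{$t=1,\dots,T$}
\For{$k=0,\dots,K-1$}
\State set $c_i^k=x_i$ and apply \eqref{eq:update} for $J$ rounds
\EndFor
\State compute $\hat G_i$
\If{$|\hat G_i|>n_iQ$}
\State record an alarm; $n_i\leftarrow\min\{n_i+1,M\}$
\EndIf
\If{the last $\tau_t$ epochs contain at least two alarms}
\State $n_i\leftarrow0$
\EndIf
\State $b_i\leftarrow\clip_{n_iQ}(\hat G_i)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{Remark}
The offsets let heavy players stop at an approximate best response. This matters because their further corrections could be amplified exponentially by lighter players. However, a light player may be disturbed in many epochs, and its tolerance then grows. The review keeps the tolerance bounded. It requires two alarms because a settled player may still raise one, arbitrarily late, through measurement noise.
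\end{Remark}

\section{Convergence Analysis}\label{sec:conv}
The quantities $1/\gamma$, $1/\mu$, $1/\nu$ and $J$ are bounded by fixed polynomials in $N,T,K,1/\eps,1/p$. For any such polynomial, its product with $\delta^{1/16}$ is less than $1$ once $C_0$ is large enough. We use this fact finitely many times and refer to it as the choice of $K$. In particular, with
\[
P=\delta^{-1/4},\qquad r=\delta^{1/8},
\]
we have $P\ge2$ and
\begin{equation}\label{eq:small}
8\sqrt{r/\mu}\le\min\Big\{\frac{\nu\gamma}2,\frac\gamma T\Big\},\qquad \frac{65N}{P\gamma}<\frac r4.
\end{equation}

\subsection{Truncated Weights}
A \emph{truncation} of $w$ is a vector $v$ with $v_i=\min\{w_i/W,1\}$ for some $W>0$. The next lemma shows that a player hardly notices much lighter players, and that every truncation is almost as good as $w$ at short distances.

\begin{Lemma}\label{le:trunc}
For every truncation $v$, all $\x,\y\in X$ and all $i$,
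\begin{align}
|G_i(\x)-G_i(\y)|&\le8\sqrt{\|\x-\y\|_v/(\mu v_i)},\label{eq:insens}\\
\langle G(\x)-G(\y),\x-\y\rangle_v&\ge-8\mu^{-1/2}\|\x-\y\|_v^{3/2}.\label{eq:trunc}
\end{align}
\end{Lemma}
\begin{Proof}
Let $D=\sum_l\min\{w_l/w_i,1\}|x_l-y_l|$. Since $\min\{w_l/w_i,1\}\le v_l/v_i$, it suffices for \eqref{eq:insens} to prove the bound $8\sqrt{D/\mu}$. As $|G_i|\le3$, we may assume $0<D\le\mu$.

Let $\x'$ agree with $\y$ in the coordinates $l$ with $w_l\ge w_i$, and with $\x$ elsewhere. By Lemma~\ref{le:smooth}-1) and the Lipschitz constant of $\chi$, we have $|G_i(\x)-G_i(\x')|\le4D/\mu$. For $s=\pm\sqrt{D\mu}$, the point $\x'+s\mathbf e_i$ lies in the domain of $F_\mu$. Monotonicity and $|F_{\mu,l}|\le1$ give
\[
w_is\,[F_{\mu,i}(\x'+s\mathbf e_i)-F_{\mu,i}(\y)]\ge-2w_iD.
\]
Using both signs of $s$, and $x_i'=y_i$, we obtain
\[
|G_i(\x')-G_i(\y)|\le\frac{2|s|}\mu+\frac{2D}{|s|}=4\sqrt{D/\mu}.
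\]
This proves \eqref{eq:insens}.

For \eqref{eq:trunc}, put $d=\|\x-\y\|_v$. We may again assume $d\le\mu$. Let $\mathcal H=\{i:w_i\ge W\}$, and let $\x''$ agree with $\y$ on $\mathcal H$ and with $\x$ elsewhere. For $i\notin\mathcal H$, we have $|G_i(\x)-G_i(\x'')|\le2d/\mu\le8\sqrt{d/\mu}$. Moreover,
\begin{multline*}
\sum_{i\notin\mathcal H}v_i[G_i(\x'')-G_i(\y)](x_i-y_i)\\
=W^{-1}\langle G(\x'')-G(\y),\x''-\y\rangle_w\ge0.
\end{multline*}
For $i\in\mathcal H$, \eqref{eq:insens} gives $|G_i(\x)-G_i(\y)|\le8\sqrt{d/\mu}$. Summing over $i$ proves \eqref{eq:trunc}.
\end{Proof}

By \eqref{eq:small} and \eqref{eq:trunc}, whenever $\|\x-\y\|_v\le r$,
\begin{equation}\label{eq:local}
\langle G(\x)-G(\y),\x-\y\rangle_v\ge-\tfrac12\nu\gamma\|\x-\y\|_v.
\end{equation}

For the analysis only, we sort the weights into the bins $(w_{\max}P^{-a-1},w_{\max}P^{-a}]$, $a=0,1,\dots$, where $w_{\max}=\max_iw_i$. The nonempty bins are called \emph{layers} and are numbered $1,\dots,H$ from heavy to light. Since empty bins are skipped,
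\begin{equation}\label{eq:H}
H\le\min\{N,1+\log_2\kappa\}.
\end{equation}
Let $\lambda_i$ be the layer of player $i$. Let $W_m$ be the right endpoint of layer $m$, and put $W_m=W_{m-1}/P$ for $m>H$. Then $W_{m+1}\le W_m/P$ for all $m\ge1$. Hence the truncation at $W=PW_m$ satisfies
\begin{equation}\label{eq:layers}
\begin{aligned}
v_i&\le P^{-1}&&\text{if }\lambda_i\ge m,\\
v_i&\ge P^{-2}&&\text{if }\lambda_i\le m,\\
v_i&=1&&\text{if }\lambda_i\le m-2.
\end{aligned}
\end{equation}

\subsection{Progress in One Epoch}
We first bound the effect of adding one term to \eqref{eq:h}. Write $h^k(\x)=(h_i^k(x_i))_i$, and let $h_i^{-1}\equiv-b_i$ denote the regularizer with an empty sum.

\begin{Lemma}\label{le:zero}
For $0\le k<K$, the map $G+h^k$ has a unique zero $\z^k$ in $X$. Let $v$ be a truncation, and suppose that $\y\in X$ and $e\ge0$ satisfy
\begin{equation}\label{eq:approx}
\langle G(\y)+h^{k-1}(\y),\x-\y\rangle_v\ge-\gamma(\|\x-\y\|_v+e)
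\end{equation}
for all $\x\in X$. If $D=(K+2)\|\y-\cc^k\|_v+e+60N\delta$ is less than $r/2$, then $\|\z^k-\cc^k\|_v\le D$.
\end{Lemma}
\begin{Proof}
A variational inequality with a continuous map on a nonempty compact convex set has a solution \cite[Cor.~2.2.5]{FP}. Thus every such set $X'\subseteq X$ contains a point $\z$ with
\begin{equation}\label{eq:vi}
\langle G(\z)+h^k(\z),\z-\x\rangle_v\le0\quad\text{for all }\x\in X'.
\end{equation}
For $X'=X$, the point $\z$ is a zero, because of the signs of $G_i$ at the endpoints of $I$ and the bound $|h_i^k|<1$. The zero is unique because $G$ satisfies \eqref{eq:mon} and each $h_i^k$ is strictly increasing.

Now take $X'=\{\x\in X:\|\x-\cc^k\|_v\le r/2\}$, which contains $\y$. Put $\x=\y$ in \eqref{eq:vi}. By \eqref{eq:local}, \eqref{eq:approx} and the monotonicity of each $h_i^{k-1}$,
\[
\sum_iv_i\phi(z_i-c_i^k)(z_i-y_i)\le2\|\z-\y\|_v+e.
\]
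Since $\ln21>3$, we have $u\phi(u)\ge3|u|-60\delta$ for all $u$. The left side is therefore at least
\[
3\|\z-\cc^k\|_v-60N\delta-K\|\y-\cc^k\|_v.
\]
The triangle inequality gives $\|\z-\cc^k\|_v\le D<r/2$. The added constraint is thus inactive. Hence \eqref{eq:vi} holds on all of $X$, and $\z=\z^k$.
\end{Proof}

Call player $i$ \emph{settled} at the start of an epoch if $|G_i(\cc^0)-b_i|\le\gamma$. The next lemma shows that the search brings one more layer under control, whatever the state of the lighter players.

\begin{Lemma}\label{le:epoch}
Let $m\ge1$. Condition on a history after which all players with $\lambda_i<m$ are settled. With probability at least $1-p/(4T)$, the next search satisfies:
\begin{enumerate}
\item $|G_i(\cc^K)-b_i|\le(K^2+1)\gamma$ whenever $\lambda_i\le m$;
\item $|G_i(\x)-G_i(\cc^0)|\le\gamma/T$ for every iterate $\x$, whenever $\lambda_i\le m-2$.
\end{enumerate}
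\end{Lemma}
\begin{Proof}
Let $v$ be the truncation in \eqref{eq:layers}, and put $L_k=\|\z^k-\cc^k\|_v+N\delta$.

\emph{Step 1: one round.} Fix a stage $k$ and omit its index. Define
\[
\ell_i(u)=\delta+|u-c_i|,\qquad U_i(u)=\int_{z_i}^u\frac{s-z_i}{\ell_i(s)}\,ds\ge0.
\]
For $0<\theta\le1$ and $|\eta|\le1/2$, we claim that
\begin{align}
U_i(u)&\le(u-z_i)[\phi(u-c_i)-\phi(z_i-c_i)],\label{eq:U1}\\
|u-z_i|&\le2U_i(u)/\theta+\theta\ell_i(z_i),\label{eq:U2}\\
U_i(u-\ell_i(u)\eta)&\le U_i(u)-\eta(u-z_i)\nonumber\\
&\qquad+\eta^2\big(\ell_i(u)+|u-z_i|\big).\label{eq:U3}
\end{align}
Inequality \eqref{eq:U1} follows from $\phi'(s-c_i)=1/\ell_i(s)$. For \eqref{eq:U2}, note that $\ell_i$ is $1$-Lipschitz, so $|U_i'(s)|\ge\theta/2$ when $|s-z_i|\ge\theta\ell_i(z_i)$. For \eqref{eq:U3}, if $|s-u|\le\ell_i(u)/2$, then $\ell_i(s)\ge\ell_i(u)/2$, and so
\[
|U_i'(s)-U_i'(u)|\le2|s-u|\,\frac{\ell_i(u)+|u-z_i|}{\ell_i(u)^2}.
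\]
Integrating in $s$ gives \eqref{eq:U3}.

The projection in \eqref{eq:update} moves a point toward $z_i$, so it does not increase $U_i$. Also, $|\clip_{1/2}(a)-a|\le a^2/2$, and $\alpha^2\E[(g_i+h_i)^2]\le100\alpha^2=\alpha\gamma\nu$. Let $\x^+$ be the iterate following $\x$. Conditionally on the past, \eqref{eq:U3} yields
\begin{multline*}
\E[U_i(x_i^+)]\le U_i(x_i)-\alpha[G_i(\x)+h_i(x_i)](x_i-z_i)\\
+\alpha\gamma\nu\big(\ell_i(z_i)+\tfrac52|x_i-z_i|\big).
\end{multline*}
Put $V=\sum_iv_iU_i(x_i)$ and $d=\|\x-\z\|_v$, and note that $\sum_iv_i\ell_i(z_i)\le L$. Suppose $d\le r$. Since $G(\z)+h(\z)=0$, inequalities \eqref{eq:local} and \eqref{eq:U1} give
\[
\langle G(\x)+h(\x),\x-\z\rangle_v\ge\gamma V-\tfrac12\nu\gamma d.
\]
By \eqref{eq:U2}, $d\le2V+L$. Therefore, when $d\le r$,
\begin{align}
\E[V^+]&\le(1-\alpha\gamma)V+\alpha\gamma\nu(L+3d)\nonumber\\
&\le(1-\alpha\gamma/2)V+4\alpha\gamma\nu L.\label{eq:drift}
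\end{align}

\emph{Step 2: one stage.} Index the iterates by $(k,j)$, $0\le j\le J$, in lexicographic order. Thus $(k,0)$ is $\cc^k$ and $(k,J)$ is $\cc^{k+1}$. Let $d_{k,j}$ and $V_{k,j}$ be the above quantities, measured from $\z^k$. Put $r_0=r/(8K)$. Let $A_{k,j}$ be the indicator that $d\le r_0$ at all indices strictly before $(k,j)$, and let $\Lambda_k=\E[A_{k,0}L_k]$.

By \eqref{eq:U1}, $V_{k,0}\le KL_k$. The indicator $A_{k,j+1}\le A_{k,j}$ is known at index $(k,j)$. Iterating \eqref{eq:drift} therefore gives
\[
\E[A_{k,j}V_{k,j}]\le\big(Ke^{-j\alpha\gamma/2}+8\nu\big)\Lambda_k.
\]
For $j=J$, the right side is at most $9\nu\Lambda_k$. Applying \eqref{eq:U2} with $\theta=1$ and with $\theta=1/(8K)$, respectively, we get
\begin{equation}\label{eq:stage}
\E[A_{k,j}d_{k,j}]\le3K\Lambda_k,\qquad \E[A_{k,J}d_{k,J}]\le\frac{\Lambda_k}{4K}.
\end{equation}

\emph{Step 3: all stages.} Players with $\lambda_i<m$ are settled. All others have $v_i\le1/P$ and $|G_i-b_i|\le4$. Thus \eqref{eq:approx} holds for $k=0$ with $\y=\cc^0$ and $e=4N/(P\gamma)$. Lemma~\ref{le:zero} and \eqref{eq:small} give $\Lambda_0\le65N/(P\gamma)<1$.

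If $A_{k+1,0}=1$, then $\|\z^k-\cc^{k+1}\|_v=d_{k,J}\le r_0$. Since $(K+2)r_0+60N\delta<r/2$, Lemma~\ref{le:zero} applies to stage $k+1$ with $\y=\z^k$ and $e=0$. It gives $L_{k+1}\le(K+2)d_{k,J}+61N\delta$. By \eqref{eq:stage}, $\Lambda_{k+1}\le\Lambda_k/2+61N\delta$, and hence
\[
\Lambda_k\le2^{-k}\Lambda_0+122N\delta.
\]
By \eqref{eq:stage} and Markov's inequality, applied at the first violation, the probability that some $d_{k,j}$ exceeds $r_0$ is at most
\[
K(J+1)\,\frac{3K}{r_0}\cdot\frac{187N}{P\gamma}=O\big(K^3JN\delta^{1/8}/\gamma\big).
\]
Since $\Lambda_{K-1}\le124N\delta$, the probability that there is no violation but $d_{K-1,J}>\delta^{3/4}$ is at most $124N\delta^{1/4}$. By the choice of $K$, these probabilities sum to at most $p/(4T)$. Suppose that neither event occurs.

If $\lambda_i\le m$, then $v_i\ge\delta^{1/2}$. By \eqref{eq:insens} and \eqref{eq:small},
\[
|G_i(\cc^K)-G_i(\z^{K-1})|\le8\sqrt{\delta^{1/4}/\mu}\le\gamma.
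\]
As $\z^{K-1}$ is a zero of $G+h^{K-1}$, we also have $|G_i(\z^{K-1})-b_i|\le K^2\gamma$. This proves 1).

Every iterate of stage $k$ is within $2r_0$ of $\cc^k$ in $\|\cdot\|_v$. Hence every iterate of the search is within $2Kr_0\le r$ of $\cc^0$. If $\lambda_i\le m-2$, then $v_i=1$, and 2) follows from \eqref{eq:insens} and \eqref{eq:small}.
\end{Proof}

\subsection{Convergence over All Epochs}
The reviews must be rare enough to preserve progress and frequent enough to keep the counters small. The distribution \eqref{eq:lag} achieves both, however the alarms depend on the past.

\begin{Lemma}\label{le:review}
With probability at least $1-p/2$:
\begin{enumerate}
\item $\sum_{s<t}\tau_s\le t/4$ for all $t\le T$;
\item no player raises an alarm while its counter equals $M$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
For an integer $a\ge1$, the probability that $\tau_t\ge a$ is $1/(Ka)$ if $Ka\le t$, and is zero otherwise. Thus $\E[\tau_t]\le(1+\ln T)/K$.

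1) For $s<t$, the variables $K\tau_s/t$ are independent and lie in $[0,1]$, where $e^u\le1+2u$. Hence
\[
\E\Big[\exp\Big(\frac Kt\sum_{s<t}\tau_s\Big)\Big]\le e^2T^2.
\]
By Markov's inequality and a union bound, 1) fails with probability at most $e^2T^3e^{-K/4}$.

2) Fix a player. Let $a_t$ be the least $a$ such that it has two alarms in epochs $t-a+1,\dots,t$, with $a_t=\infty$ if there is none. Let $q_t$ be its probability of being reset in epoch $t$, given everything up to and including that epoch's test. Then
\[
q_t\ge\frac1{Ka_t}-\frac1t.
\]
Fix $s$. Since $e^q(1-q)\le1$, the product of $\exp(\sum_{u=s}^tq_u)$ and the indicator of no reset in epochs $s,\dots,t$ is a supermartingale in $t$ with mean at most $1$. Consequently, except with probability $NT^2e^{-K/4}$, we have $\sum q_u<K/4$ for every player over every interval in which it is not reset.

Suppose that 2) fails. Then some player has consecutive alarms at epochs $t_1<\dots<t_{M+1}$ and no reset in epochs $t_1,\dots,t_{M+1}-1$. Put $\Delta_j=t_{j+1}-t_j$. For $2\le j\le M$ and $t_j\le t<t_{j+1}$, we have $a_t=t-t_{j-1}+1\le2(t-t_{j-1})$. By comparison with an integral and the inequality of arithmetic and geometric means,
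\[
\sum_{t=t_j}^{t_{j+1}-1}\frac1{a_t}\ge\frac12\ln\frac{\Delta_{j-1}+\Delta_j}{\Delta_{j-1}}\ge\frac{\ln2}2+\frac14\ln\frac{\Delta_j}{\Delta_{j-1}}.
\]
The last terms telescope. Since $M=K^2$, for large $C_0$ we get
\[
\sum_{t=t_2}^{t_{M+1}-1}q_t\ge\frac{(M-1)\ln2}{2K}-\frac{\ln T}{4K}-\ln T\ge\frac K4.
\]
Thus 2) fails with probability at most $NT^2e^{-K/4}$. The choice of $K$ completes the proof.
\end{Proof}

We can now state the main result.

\begin{Theorem}\label{th:main}
Suppose that Assumptions~\ref{as:lip} and \ref{as:mon} hold, and run Algorithm~\ref{alg} with $T\ge2N+4$ and the parameters \eqref{eq:par}. Each epoch lasts $O(K^{11}\ln K/\eps^2)$ rounds. With probability at least $1-p$, every profile played in epochs $2H+4,\dots,T$ is an $\eps$-Nash equilibrium, where $H$ satisfies \eqref{eq:H}. In particular, for $T=2N+4$, play reaches an $\eps$-Nash equilibrium within
\[
\tilde O\big(\min\{N,1+\log\kappa\}/\eps^2\big)
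\]
rounds.
\end{Theorem}
\begin{Proof}
The length of an epoch follows from \eqref{eq:par}. Let $\cc(t)$, $b_i(t)$ and $n_i(t)$ be the values at the start of epoch $t$, and let $\hat G_i(t)$ be the result of its test. Define
\[
m_t=t-2\sum_{s<t}\tau_s,
\]
which is known at the start of epoch $t$.

By Chebyshev's inequality, each average in a test errs by more than $\gamma$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-K}$. Hence, with probability at least $1-p$, all of the following hold:
\begin{itemize}
\item $|\hat G_i(t)-G_i(\cc(t+1))|\le\gamma$ for all $i$ and $t$;
\item the conclusions of Lemma~\ref{le:review};
\item the conclusions of Lemma~\ref{le:epoch} with $m=m_t$, in every epoch $t$ in which $m_t\ge1$ and its hypothesis holds.
\end{itemize}
On this event we prove the following claim by induction on $t$: \emph{every player with $\lambda_i<m_t$ is settled at the start of epoch $t$ and was not reset in epoch $t-1$.}

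The claim is vacuous for $t=1$. Assume it up to $t$, and let $\lambda_i<m_{t+1}$, that is, $\lambda_i\le m_t-2\tau_t$.

We first show that player $i$ is not reset in epoch $t$. This is clear if $\tau_t=0$. Otherwise put $s_0=t-\tau_t+1$. For $s_0\le s\le t$,
\[
m_s\ge m_t-\tau_t+1\ge\lambda_i+2.
\]
Thus player $i$ is settled at the start of epoch $s_0$ and is not reset in epochs $s_0,\dots,t-1$. Moreover, Lemma~\ref{le:epoch}-2) applies to it in each of the epochs $s_0,\dots,t$, so $G_i$ changes by at most $\gamma$ in total. For $s_0\le s\le t$, it follows that
\[
|\hat G_i(s)|\le|b_i(s_0)|+3\gamma\le(n_i(s_0)+1)Q.
\]
After a first alarm in this interval, the counter is at least $n_i(s_0)+1$, by Lemma~\ref{le:review}-2). Hence there is no second alarm, and no reset.

Next, $\lambda_i\le m_t$, so Lemma~\ref{le:epoch}-1) gives
\[
|\hat G_i(t)|\le|b_i(t)|+(K^2+2)\gamma\le(n_i(t)+1)Q.
\]
Whether or not an alarm is raised, we therefore have $|\hat G_i(t)|\le n_i(t+1)Q$. Hence $b_i(t+1)=\hat G_i(t)$, and player $i$ is settled at the start of epoch $t+1$. This proves the claim.

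For $t\ge2H+4$, Lemma~\ref{le:review}-1) gives $m_t\ge t/2\ge H+2$. All players are then settled, and Lemma~\ref{le:epoch}-2) applies to all of them. Every iterate $\x$ of the epoch thus satisfies $|G_i(\x)|\le MQ+2\gamma\le3\eps/4$ for all $i$. Each played profile is within $\mu$ of an iterate in every coordinate. Since $7\mu\sqrt N=\eps/4$, Lemma~\ref{le:smooth}-3) completes the proof.
\end{Proof}

The shared seed is not needed for a polynomial bound.

\begin{Theorem}\label{th:private}
Suppose that Assumptions~\ref{as:lip} and \ref{as:mon} hold. Run Algorithm~\ref{alg} with $\tau_t\equiv0$, $M=T=N+2$, and the remaining parameters given by \eqref{eq:par}. It uses only private randomness and lasts $\tilde O(N^3/\eps^2)$ rounds. With probability at least $1-p$, every profile played in the last epoch is an $\eps$-Nash equilibrium.
\end{Theorem}
\begin{Proof}
The value $M=K^2$ was used only in Lemma~\ref{le:review} and in counting rounds. The conclusions of that lemma now hold surely, because $n_i(t)\le t-1<M$. The preceding proof applies with $m_t=t$, and $m_T\ge H+2$. Each epoch lasts $O(M^2K^7\ln K/\eps^2)$ rounds.
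\end{Proof}

\begin{Remark}
A bound free of $\kappa$ also covers games that admit no weights. Suppose that the players form ordered groups, that the costs of a group do not depend on later groups, and that each group plays a monotone game whenever the earlier actions are fixed. Add $\eps x_i^2$ to each cost and divide by $3$. The resulting $F_\mu$ is Lipschitz and block triangular, with strongly monotone diagonal blocks. By the computation in \eqref{eq:geom} below, it satisfies \eqref{eq:mon} with weights that decrease geometrically, at a fast enough rate, from group to group. Assumption~\ref{as:mon} was used only through $F_\mu$. Hence a $4\eps$-Nash equilibrium of the original game is reached in $\tilde O(N/\eps^2)$ rounds, although nobody knows the hierarchy.
\end{Remark}

\begin{Remark}
In the model of \cite{PH}, a player evaluates its cost at a local estimate of the profile and communicates over a strongly connected digraph. Algorithm~\ref{alg} can be run there by relaying the two perturbed profiles before each evaluation. The number of measurements is unchanged, and the number of communication steps per round is at most the diameter of the graph. The seed can be distributed in the same way.
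\end{Remark}

\section{Lower Bounds}\label{sec:lower}
In this section a \emph{method} may be randomized and centralized, and it may know the weights. In each round it may evaluate each $\hat f_i(\cdot,\omega)$ at two profiles, which may depend on $i$. It outputs a profile after $R$ rounds.

A \emph{coin} is a random variable with values $\pm1$. The law of $R$ tosses of a coin with mean $\pm\beta$ has $\chi^2$-divergence $(1+\beta^2)^R-1$ from that of fair tosses. The two biased laws are therefore within total variation distance $\sqrt{(1+\beta^2)^R-1}$. Hence deciding the sign with probability $3/4$ requires
\begin{equation}\label{eq:coin}
R\ge1/(5\beta^2).
\end{equation}

\subsection{Finding an Approximate Equilibrium}
The construction below forces the players to be resolved one after another. The argument is in the spirit of lower bounds for parallel optimization \cite{Nem}.

\begin{Theorem}\label{th:lower}
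Let $0<\eps\le1/80$ and $1\le n\le N$. Suppose that a method outputs an $\eps$-Nash equilibrium with probability at least $3/4$ in every game that satisfies Assumptions~\ref{as:lip} and \ref{as:mon} with $w_i=81^{-\min\{i,n\}}$. Then
\[
R\ge\frac{c\,n}{\eps^2\ln(n/\eps)}
\]
for an absolute constant $c>0$.
\end{Theorem}
\begin{Proof}
\emph{The games.} Put $\beta=20\eps$ and $u_i=2x_i-1$. Players $i>n$ have zero cost. For $i\le n$ and a pattern $\sigma\in\{\pm1\}^{i-1}$, define
\[
\psi_\sigma(\mathbf u)=\min\{1,2(\sigma_1u_1)_+,\dots,2(\sigma_{i-1}u_{i-1})_+\}.
\]
Let $\mathbf s$ be uniform on $\{\pm1\}^n$. Given $\mathbf s$, the state $\omega$ consists of independent coins $\omega_\sigma$. A coin with $\sigma\in\{\pm1\}^{i-1}$ is said to have \emph{level} $i$. Its mean is $\beta s_i$ if $\sigma=(s_1,\dots,s_{i-1})$, and is zero otherwise. Let
\[
\hat f_i(\x,\omega)=\frac15\Big[\frac\beta4u_i^2-u_i\sum_{\sigma\in\{\pm1\}^{i-1}}\omega_\sigma\psi_\sigma(\mathbf u)\Big].
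\]
At most one term of the sum is nonzero at any point, and the sum is $2$-Lipschitz in $\mathbf u$. Almost everywhere, the derivative of $\hat f_i$ in $x_i$ is at most $3/5$ in absolute value, and its gradient in $\x_{-i}$ has norm at most $4/5$. Thus Assumption~\ref{as:lip} holds.

Write $\psi_i=\psi_{(s_1,\dots,s_{i-1})}$. Then
\[
f_i=\tfrac\beta5\big(u_i^2/4-s_iu_i\psi_i\big),\qquad F_i=\tfrac{2\beta}5\big(u_i/2-s_i\psi_i\big).
\]
For two profiles, put $a_i=9^{-i}|u_i-u_i'|$, $i\le n$. The left side of \eqref{eq:mon} is at least $\beta/5$ times
\begin{equation}\label{eq:geom}
\frac12\sum_ia_i^2-2\sum_{l<i}9^{-(i-l)}a_ia_l\ge\Big(\frac12-\frac28\Big)\sum_ia_i^2\ge0.
\end{equation}
Thus Assumption~\ref{as:mon} holds.

If $\psi_i=1$ and $s_iu_i\le1/2$, then $\gap_i\ge\beta/16>\eps$. By induction on $i$, every $\eps$-Nash equilibrium has $s_iu_i>1/2$ for all $i\le n$. Its sign pattern is therefore $\mathbf s$.

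\emph{Learning $\mathbf s$.} An evaluation of $\hat f_i$ depends only on the coin indexed by the signs of $u_1,\dots,u_{i-1}$, with zero counted as positive. We reveal that coin to the method. So in each round it queries at most two patterns per level.

Let $B=\lceil10\ln(n/\beta)\rceil$. If $n<B$, the theorem follows from \eqref{eq:coin} and the games built with $n=1$, which satisfy \eqref{eq:mon} for all weights. Otherwise put $q=\lfloor n/B\rfloor$ and $R_0=\lfloor1/(8\beta^2)\rfloor$. It suffices to show that $qR_0$ rounds are too few.

Split these rounds into $q$ blocks of length $R_0$. Let $E_j$ be the event that a pattern queried in block $j$ begins with $(s_1,\dots,s_{jB})$. For $j=q$, count the sign pattern of the output as a query, so that success implies $E_q$.

Consider a modified experiment in which all coins of level greater than $jB$ are fair during block $j$. It can be coupled with the true experiment so that they agree until some $E_j$ occurs. Hence the success probability is at most $\sum_j\mathbb P(E_j)$, where $\mathbb P$ refers to the modified experiment.

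Fix $j$. Let $\mathbb P'$ be obtained from $\mathbb P$ by making the levels $(j-1)B+1,\dots,jB$ fair in block $j$ as well. Under $\mathbb P'$, the transcript through block $j$ is independent of the corresponding $B$ entries of $\mathbf s$. At most $2nR_0+1\le n/\beta^2$ patterns are queried in the block, so
\[
\mathbb P'(E_j)\le n\beta^{-2}2^{-B}.
\]
The likelihood ratio of $\mathbb P$ to $\mathbb P'$ through block $j$ is a product of at most $2R_0B$ factors $1+\beta s_i\omega_\sigma$. Under $\mathbb P'$, each factor has conditional second moment $1+\beta^2$. So the ratio has second moment at most $e^{B/4}$. By the Cauchy--Schwarz inequality, $\mathbb P(E_j)\le\sqrt n\,\beta^{-1}e^{-B/5}$. The success probability is thus at most $n^{3/2}\beta^{-1}e^{-B/5}\le\beta\le1/4$.
\end{Proof}

\begin{Remark}
The weights in Theorem~\ref{th:lower} have ratio $81^{n-1}$. Taking $n=\min\{N,1+\lfloor\log_{81}\kappa\rfloor\}$ shows that Theorem~\ref{th:main} is optimal in $N$, $\kappa$ and $\eps$ simultaneously, up to a power of $\ln(N/\eps)$. In the worst case, central coordination and knowledge of the weights save only logarithmic factors.
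\end{Remark}

\subsection{Locating the Exact Equilibrium}

\begin{Theorem}\label{th:locate}
There are two quadratic games satisfying Assumptions~\ref{as:lip} and \ref{as:mon}, each with a unique Nash equilibrium $\x^\star$, with the following property. Any method whose output satisfies $|x_N-x_N^\star|<1/2$ with probability at least $3/4$ in both games needs $R\ge4^{N-1}/5$ rounds.
\end{Theorem}
\begin{Proof}
Let $\omega$ be a coin with mean $\pm2^{1-N}$. With $u_i=2x_i-1$, set
\[
\hat f_1=\tfrac18\big(\tfrac12u_1^2-u_1\omega\big),\qquad \hat f_i=\tfrac18\big(\tfrac12u_i^2-2u_iu_{i-1}\big)
\]
for $i\ge2$. These costs are $1$-Lipschitz in $\x$, and \eqref{eq:mon} holds with $w_i=81^{-i}$ as in \eqref{eq:geom}. Taking best responses in order gives the unique equilibrium $u_i^\star=\pm2^{i-N}$. Thus $x_N^\star$ is $1$ or $0$ according to the sign of the mean, and \eqref{eq:coin} applies.
\end{Pro'of}

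\section{Conclusions}\label{sec:concl}
Rosen's condition alone makes approximate Nash equilibria learnable from cost measurements at a cost nearly linear in the number of players, with no dependence on the weights or on a monotonicity modulus. For random costs, the bound $\tilde O(\min\{N,1+\log\kappa\}/\eps^2)$ is optimal up to logarithmic factors. The constants and the power of the logarithm are large and have not been tuned for practical use. It remains open whether the optimal rate is attainable without a shared seed, what the optimal rate is for deterministic costs, and how the result extends from intervals to general convex action sets.

\end{document}
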